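# One Lemma Suffices: Short Convergence Proofs for Federated Learning with Biased Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Biased quantizers reduce the communication cost of Federated Learning (FL) but complicate its analysis. For Bisection Interval Quantization (BIQ), Gai et al. (2026) state a strongly convex bound and a non-convex bound, using twelve lemmas and several estimates imported from FedPAQ. We give short, self-contained proofs that share one elementary lemma. Both statements are false as printed, so they need corrections. The strongly convex bound needs the decaying learning rate of the original proof and a bias of order $k^{-3/2}$ in round $k$. The non-convex bound needs the common client loss that the original proof uses, and a missing factor of 2. With these corrections we prove both inequalities with their original constants, and we extend them to heterogeneous clients. One-dimensional examples justify each correction and show that the exponent $3/2$ and the factor 2 are optimal.

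## Introduction

In Federated Learning (FL) (McMahan et al. 2017), clients train locally and upload their updates to a server, often in quantized form. FedPAQ (Reisizadeh et al. 2020) analyzes this process for unbiased quantizers. Gai et al. (2026) introduce the biased quantizer BIQ and adapt the FedPAQ analysis to quantizers with bounded bias.

That analysis is long. It compares local trajectories with an auxiliary gradient descent trajectory, tracks several error sequences, and expands the cross terms created by the bias. It also contains errors. For instance, its Lemma 6 asserts that a coefficient $A_1$ is less than 1, although $A_1\to2$ as the learning rate tends to zero.

Our approach is to separate centered errors from systematic errors before squaring anything. Gradient noise, sampling noise and quantization noise are orthogonal, so their variances add. Quantization bias and local drift need only be bounded in norm. In the strongly convex case, one linear inequality controls the drift. In the non-convex case, the drift and variance terms are multiples of one quantity and are absorbed together.

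**Our Contribution.** First, we prove both convergence theorems in corrected form, with one lemma and no imported estimates. Second, we obtain explicit bounds that allow heterogeneous clients and any square-integrable sequence of biases. Third, we give counterexamples to the printed statements, so the corrections are not a cost of the shorter argument.

## Problem Definition

**Federated Learning with Quantization.** There are $N\ge2$ equally weighted clients. The objective is $f=\frac1N\sum_nf_n$ on $\mathbb R^d$, with $f^*=\inf f>-\infty$, and $\theta^0$ is deterministic. Round $k$ starts from $\theta_n^{k,0}=\theta^k$ and computes

$$\theta_n^{k,t+1}=\theta_n^{k,t}-\alpha_k\hat\nabla f_n(\theta_n^{k,t})\quad(0\le t<\tau),\qquad \theta^{k+1}=\theta^k+\frac1s\sum_{n\in S_k}Q(\Delta_n^k).$$

Here $\Delta_n^k=\theta_n^{k,\tau}-\theta^k$, and $S_k$ is a uniformly random set of $s$ clients. The quantizer $Q$ may depend on the client and the round.

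As in the original analysis, local iterates are defined for all clients, and $\bar\theta^{k,t}=\frac1N\sum_n\theta_n^{k,t}$. Every gradient query, quantization and client selection uses fresh independent randomness. A run of $K$ rounds has $T=K\tau$ steps.

**Notation.** For a family of random vectors indexed by the clients, put

$$[\![X_n]\!]=\Big(\frac1N\sum_n\mathbb E\|X_n\|^2\Big)^{1/2}.$$

A single vector is treated as a constant family. This is a Hilbert space norm. Neither averaging over $n$ nor subtracting that average increases it. We use Young's inequality in the form

$$(a+b)^2\le\frac{a^2}{1-\delta}+\frac{b^2}{\delta},\qquad0<\delta<1.\tag{1}$$

With $q$ as in Assumption 1 below, define

$$p_k=k+\frac1\tau,\qquad\rho=\frac{N-s}{s(N-1)},\qquad v=\frac qN+\rho(q+2),$$

$$w=\frac1N+2q+4\rho(q+4),\qquad c=\frac{N+q+3}N+4\rho(q+4).$$

These constants satisfy

$$\rho\le1,\qquad\frac1s\le\frac1N+\rho,\qquad\frac1N+4v\le w,\qquad1+v\le c.\tag{2}$$

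## Convergence Analysis

We use the four assumptions of Gai et al. (2026). All proofs are in the Appendix.

**Assumption 1.** Given its input $x$, the quantizer of client $n$ in round $k$ has mean $x+\eta_n^k$ and variance at most $q\|x\|^2$. The biases satisfy $\max_n\|\eta_n^k\|\le G_k$, where $G_k$ may be random and $\mathbb EG_k^2<\infty$.

**Assumption 2.** Each $\nabla f_n$ is $L$-Lipschitz.

**Assumption 3.** Given $x$, the vector $\hat\nabla f_n(x)$ has mean $\nabla f_n(x)$ and variance at most $\sigma^2$.

**Assumption 4.** Each $f_n$ is $\mu$-strongly convex.

Under Assumption 4, let $\theta^*$ minimize $f$, and write $r_k^2=\mathbb E\|\theta^k-\theta^*\|^2$ and $\zeta_*=[\![\nabla f_n(\theta^*)]\!]$.

**Theorem 1 (Strongly Convex Settings).** *Let Assumptions 1 to 4 hold, and set*

$$\alpha_k=\frac4{\mu(k\tau+1)},\qquad k_1=\frac{64L^2}{\mu^2}\max\{w,1/w\}.$$

*For all integers $k\ge k_0\ge k_1$,*

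$$r_k^2\le\frac{p_{k_0}^2}{p_k^2}r_{k_0}^2+\frac{32w(\sigma^2+\zeta_*^2)}{\mu^2p_k}+\frac1{p_k^2}\sum_{j=k_0}^{k-1}p_j^3\,\mathbb EG_j^2.\tag{3}$$

A bias of order $k^{-3/2}$ therefore gives the rate $\mathcal O(1/T)$ for fixed $\tau$. A bias of order $1/k$ gives convergence to a neighborhood of $\theta^*$.

**Theorem 2 (Non-convex Settings).** *Let Assumptions 1 to 3 hold, and suppose $[\![\nabla f_n(x)-\nabla f(x)]\!]\le\zeta$ for all $x$. Use a constant learning rate $\alpha>0$ such that*

$$\varepsilon:=L\alpha(1+v\tau)+\tfrac12L^2\alpha^2\tau(\tau-1)<1.$$

*Put $\beta_k=\mathbb E\big[2G_k\|\nabla f(\bar\theta^{k,\tau})\|+(1+2\rho)LG_k^2\big]$. Then*

$$\frac1T\sum_{k=0}^{K-1}\sum_{t=0}^{\tau-1}\mathbb E\|\nabla f(\bar\theta^{k,t})\|^2\le\frac{2[f(\theta^0)-f^*]}{\alpha T}+\varepsilon\Big(\sigma^2+\frac{\zeta^2}{1-\varepsilon}\Big)+\frac1{\alpha T}\sum_{k=0}^{K-1}\beta_k.\tag{4}$$

With $\alpha=1/\sqrt T$, the rate is $\mathcal O(1/\sqrt T)$ whenever $\sum_k\beta_k$ stays bounded.

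### Recovering the Original Bounds

In our notation, Theorem 1 of Gai et al. asserts that a bounded positive sequence $g^k$ satisfies

$$r_k^2\le\frac{p_{k_0}^2}{p_k^2}r_{k_0}^2+\frac1{p_k}\Big(\frac{A_2}\tau+A_3+A_4\frac{(g^k)^2}{\tau^2}\Big)\qquad(k\ge k_0),\tag{A}$$

where

$$A_2=\frac{32e\sigma^2}{\mu^2}\Big(w+\frac{L^2}N\Big),\qquad A_3=\frac{32w\sigma^2}{\mu^2},\qquad A_4=3+12\rho.$$

Their Theorem 2 takes $\alpha=1/\sqrt T$, $F_1=2L^2\tau(\tau-1)$ and $F_2=L(1+c\tau)$. Its condition on $T$, with the denominator rationalized, is

$$\sqrt T\ge\tfrac12\Big(F_2+\sqrt{F_2^2+2F_1}\Big).\tag{5}$$

It asserts that the left side of (4) is at most

$$\frac{2[f(\theta^0)-f^*]}{\sqrt T}+H_1\frac{\tau-1}T+H_2\frac\tau{\sqrt T}+\frac{H_3}{\sqrt T},\tag{B}$$

where $H_1=L\sigma^2(N+1)/N$, $H_2=L\sigma^2\big(c+\frac1{N\tau}\big)$, and

$$H_3=\sum_{k=0}^{K-1}\mathbb E\Big[\Big(12\rho+3+\frac1N\Big)L(g^k)^2+g^k\|\nabla f(\bar\theta^{k,\tau})\|\Big].$$

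We have supplied the expectation in $H_3$, whose summands are random.

**Corollary 1.**

1. *In the setting of Theorem 1, suppose $M=\sup_kp_k^3\,\mathbb EG_k^2<\infty$. Then (A) holds for every $k_0\ge0$, including the original choice, with a constant positive sequence $g^k$. If $k_0\ge k_1$, it suffices that $A_4(g^k)^2\ge\tau^2(M+32w\zeta_*^2/\mu^2)$.*
2. *Let Assumptions 1 to 3 hold with $f_n=f$ for all $n$, and let $\alpha=1/\sqrt T$. Then (B) holds with $g^k=2G_k$ whenever $T\ge F_2^2$, and in particular under (5).*

These results apply to any quantizer that meets their hypotheses. We do not claim that BIQ at a fixed resolution achieves the decay required in part 1.

## Counterexamples and Discussions

All examples have $d=1$ and $N=2$. Unless stated otherwise, $s=\tau=2$ and $\sigma=0$. Random signs are independent and uniform.

**The Learning Rate Must Decay.** The printed statement of (A) uses the constant rate $\min\{\mu/L^2,\,1/(L\sqrt{\tau(\tau-1)}),\,1/(\mu\tau)\}$, whereas its proof uses the rate in Theorem 1. Take $f_n(x)=x^2/2$, $Q(x)=x$ and gradient noise $\pm1$. The printed rate is $1/2$. The noise in the last local step alone gives $r_k^2\ge1/8$ for all $k\ge1$, but the right side of (A) tends to zero.

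**The Exponent $3/2$ Is Optimal.** Gai et al. ask only that $(k\tau+1)G_k$ be bounded. Take $f_n(x)=x^2/2$, $\tau=1$, $\alpha_k=4/p_k$ and $\theta^0=1$. For $0\le a<1/2$, let $Q(x)=x+G_k$ in round $k$, where

$$G_k=p_{k+1}^{-a}-(1-4/p_k)\,p_k^{-a}\in\big(0,\,4p_k^{-1-a}\big].$$

Then $\theta^k=p_k^{-a}$ exactly. Hence $p_kr_k^2\to\infty$, and (A) fails for every bounded sequence $g^k$. At $a=0$, the original bias condition holds and the iterates never move. The last term of (3) is at most $16r_k^2$ in this family, so it is sharp up to a constant.

**Early Rounds Affect $g^k$.** For the original $k_0$, the sequence $g^k$ cannot be chosen independently of $\theta^0$. Take $f_n(x)=3x^2/2$, $L=\mu=3$, the decaying learning rate, and the unbiased quantizer $Q(x)=(1\pm\sqrt q)x$. The only $q$-dependent entry in the original lower bound on $k_0$ is negative, and $k_0=48$ is allowed for every $q$. With $b_k=1-(1-3\alpha_k)^2$,

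$$r_{k+1}^2=\big((1-b_k)^2+qb_k^2/2\big)r_k^2.$$

For large $q$ we have $r_{49}\ge r_{48}$, and both are positive multiples of $|\theta^0|$. Thus (A) forces $g^{49}$ to grow with $|\theta^0|$. This is why the explicit choice in Corollary 1 needs its own threshold $k_1$, which can exceed the original one.

**Heterogeneity Must Be Accounted For.** The statement of (B) does not assume $f_n=f$, but its proof imports a FedPAQ lemma established under that assumption. Take $s=1$, $f_1(x)=x^2/2+x$, $f_2(x)=x^2/2-x$, $Q(x)=x$ and $\theta^0=0$. Then $G_k=0$, so (B) equals zero. However, $\theta^1\ne0$, so the left side of (4) is positive for $K\ge2$.

**The Factor 2 Is Optimal.** Gai et al. apply (B) with $g^k=G_k$, but a factor of 2 is lost between their Equations (83) and (84). Take $f_n(x)=Lx^2/2$, $\theta^0=0$ and $Q(x)=(1\pm\sqrt q)x+1$, so that $G_k=1$. Set

$$a=\frac2{q+6+\sqrt{(q+6)^2+8}},\qquad L=a\sqrt T,\qquad b=2a-a^2.$$

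Then (5) holds with equality, and

$$\theta^{k+1}=(1-b-b\sqrt q\,z_k)\theta^k+1,$$

where $z_k$ is the mean of two signs. Since $bq\to2$ as $q\to\infty$, all iterates are nonnegative for large $q$. For fixed large $q$, the recursions for the first two moments give

$$\mathbb E\theta^k\to\frac1b,\qquad\mathbb E(\theta^k)^2\to\frac{2-b}{b^2(2-b-bq/2)}.$$

Suppose (B) holds with $g^k\equiv g$. Multiplying by $b^2/L^2$ and letting $T\to\infty$ yields

$$\frac{(2-b)^2}{2(2-b-bq/2)}\le\frac b{2a}\Big(\frac72bg^2+(1-b)g\Big).$$

Letting $q\to\infty$ gives $g\ge2$.

## Related Work

**Quantized FL.** The closest proofs are those of Gai et al. (2026) and Reisizadeh et al. (2020). Our lemma combines their treatments of sampling and quantization, using the classical variance formula for sampling without replacement. Our non-convex proof keeps their strategy of descending along averaged local iterates, a device also used by Stich (2019). Its simplification is to absorb the drift and variance terms in one step. Our strongly convex proof dispenses with their auxiliary trajectory.

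**Biased Updates.** Error floors caused by bias are known for SGD (Ajalloeian and Stich 2020) and for FL (Li and Li 2023). Our second example is an instance of this phenomenon. Agarwal et al. (2018) also give a descent bound containing the product of the bias and the gradient norm.

**Proof Techniques.** The individual tools we use are standard. Karimireddy et al. (2020) treat a round as one perturbed gradient step. Khaled, Mishchenko, and Richtárik (2020) measure heterogeneity at the optimum. Lacoste-Julien, Schmidt, and Bach (2012) telescope with polynomial weights. For unquantized FedAvg, Wang et al. (2026) obtain non-convex guarantees under weaker noise and heterogeneity assumptions than ours.

## Conclusion

Separating centered noise from bias reduces the analysis of biased quantization in FL to one variance computation and two short arguments. These recover both inequalities of Gai et al. (2026), with the corrections that our examples show to be necessary. They also identify $k^{-3/2}$ as the bias decay needed to guarantee the strongly convex rate $\mathcal O(1/T)$.

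## References

Agarwal, N.; Suresh, A. T.; Yu, F.; Kumar, S.; and McMahan, H. B. 2018. cpSGD: Communication-efficient and differentially-private distributed SGD. *arXiv:1805.10559*.

Ajalloeian, A.; and Stich, S. U. 2020. On the convergence of SGD with biased gradients. *arXiv:2008.00051*.

Gai, L.; Yang, S.; Ren, X.; and Zhou, Z. 2026. BIQ: Bisection interval quantization for communication-efficient federated learning. In *AAAI*. Extended version: github.com/GaiLuyang/BIQ.

Karimireddy, S. P.; Kale, S.; Mohri, M.; Reddi, S.; Stich, S. U.; and Suresh, A. T. 2020. SCAFFOLD: Stochastic controlled averaging for federated learning. In *ICML*.

Khaled, A.; Mishchenko, K.; and Richtárik, P. 2020. Tighter theory for local SGD on identical and heterogeneous data. In *AISTATS*.

Lacoste-Julien, S.; Schmidt, M.; and Bach, F. 2012. A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. *arXiv:1212.2002*.

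Li, X.; and Li, P. 2023. Analysis of error feedback in federated non-convex optimization with biased compression: Fast convergence and partial participation. In *ICML*, 19638–19688.

McMahan, B.; Moore, E.; Ramage, D.; Hampson, S.; and y Arcas, B. A. 2017. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 1273–1282.

Reisizadeh, A.; Mokhtari, A.; Hassani, H.; Jadbabaie, A.; and Pedarsani, R. 2020. FedPAQ: A communication-efficient federated learning method with periodic averaging and quantization. In *AISTATS*, 2021–2031.

Stich, S. U. 2019. Local SGD converges fast and communicates little. In *ICLR*.

Wang, Z.; Huang, K.; Johansson, K. H.; and Pu, S. 2026. On federated averaging with partial participation under the ABC variance condition. *arXiv:2611.14239*.

## Appendix

By induction, Assumptions 1 to 3 make every iterate square-integrable, so all expectations below are finite. Within a round we omit the index $k$ from local quantities.

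### A Aggregation Lemma

Let $\mathcal F$ denote the history through the local steps of all $N$ clients in round $k$, before selection and quantization.

**Lemma 1.** *We have $\theta^{k+1}=\bar\theta^{\tau}+\bar\eta+m$, where $\bar\eta=\frac1N\sum_n\eta_n$ is $\mathcal F$-measurable and*

$$\|\bar\eta\|\le G,\qquad\mathbb E[m\mid\mathcal F]=0,\qquad[\![m]\!]^2\le v[\![\Delta_n]\!]^2+2\rho\,\mathbb EG^2.$$

*Proof.* Put $y_n=\Delta_n+\eta_n$, with average $\bar y$. The decomposition holds with

$$m=\frac1s\sum_{n\in S_k}(y_n-\bar y)+\frac1s\sum_{n\in S_k}\big(Q(\Delta_n)-y_n\big).$$

Given $\mathcal F$ and $S_k$, the second average has independent centered terms. It is therefore orthogonal to the first, and its mean square is at most $(q/s)[\![\Delta_n]\!]^2$.

Given $\mathcal F$, the first average is centered. Let $V=\frac1N\sum_n\|y_n-\bar y\|^2$. The vectors $y_n-\bar y$ sum to zero, so their mean inner product over distinct indices is $-V/(N-1)$. The first average thus has conditional mean square

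$$\frac Vs\Big(1-\frac{s-1}{N-1}\Big)=\rho V.$$

Finally, $\mathbb EV\le[\![y_n]\!]^2\le2[\![\Delta_n]\!]^2+2\mathbb EG^2$, and $q/s+2\rho\le v$ by (2). ∎

### B Proof of Theorem 1

Fix $k\ge k_1$ and write

$$x=\theta^k,\qquad h=\alpha\tau=\frac4{\mu p_k},\qquad\lambda=\frac{L^2h}\mu,\qquad B=L^2r_k^2+\sigma^2+\zeta_*^2.$$

The choice of $k_1$ gives

$$\mu h\le Lh\le\lambda\le\tfrac1{16}\min\{w,1/w\}\le\tfrac1{16}.\tag{6}$$

**Drift.** Let $D=\max_{0\le t\le\tau}[\![\theta_n^t-x]\!]$. Every local step has $[\![\hat\nabla f_n(\theta_n^t)]\!]\le\sigma+\zeta_*+Lr_k+LD$, so

$$D\le h(\sigma+\zeta_*+Lr_k+LD).$$

Solving for $D$ gives $D^2\le3(16/15)^2h^2B\le4h^2B$.

**One round.** Put $\xi_n^t=\hat\nabla f_n(\theta_n^t)-\nabla f_n(\theta_n^t)$. By Lemma 1, $\theta^{k+1}-\theta^*=Y+Z$, where

$$Y=\big(x-\theta^*-h\nabla f(x)\big)-\frac\alpha N\sum_{n,\,t<\tau}\xi_n^t+m,$$

$$Z=\bar\eta-\frac\alpha N\sum_{n,\,t<\tau}\big(\nabla f_n(\theta_n^t)-\nabla f_n(x)\big).$$

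Each $\xi_n^t$, and then $m$, is centered given everything drawn before it. The summands of $Y$ are therefore orthogonal. Strong convexity, smoothness, Lemma 1 and (2) give

$$\begin{aligned}[\![Y]\!]^2&\le(1-2\mu h+L^2h^2)r_k^2+\frac{\alpha^2\tau\sigma^2}N+vD^2+2\rho\,\mathbb EG^2\\&\le(1-\mu h)\big(1-\tfrac34\mu h\big)r_k^2+wh^2B+2\mathbb EG^2,\end{aligned}$$

where we used $L^2h^2=\lambda\mu h\le\mu h/4$. The triangle inequality and $\lambda\le w/16$ give

$$[\![Z]\!]^2\le2\mathbb EG^2+2L^2h^2D^2\le2\mathbb EG^2+\tfrac12\mu h\cdot wh^2B.$$

Apply (1) with $\delta=\mu h$ to $r_{k+1}\le[\![Y]\!]+[\![Z]\!]$. Since $\frac1{1-\mu h}\le\frac{16}{15}$ and $\frac{16}{15}+\frac12\le\frac85$,

$$r_{k+1}^2\le\big(1-\tfrac34\mu h\big)r_k^2+\tfrac85wh^2B+\frac{3\,\mathbb EG^2}{\mu h}.$$

By (6), $\frac85wh^2L^2=\frac85w\lambda\mu h\le\frac14\mu h$. Substituting $\mu h=4/p_k$ yields

$$r_{k+1}^2\le\Big(1-\frac2{p_k}\Big)r_k^2+\frac{128\,w(\sigma^2+\zeta_*^2)}{5\mu^2p_k^2}+\frac34p_k\,\mathbb EG_k^2.$$

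**Telescoping.** For $p\ge64$ we have $(p+1)^2(1-2/p)\le p^2$ and $(p+1)^2\le\frac54p^2$. Hence

$$p_{k+1}^2r_{k+1}^2\le p_k^2r_k^2+\frac{32w(\sigma^2+\zeta_*^2)}{\mu^2}+p_k^3\,\mathbb EG_k^2.$$

Summing from $k_0$ to $k-1$ and using $k-k_0\le p_k$ proves (3). ∎

### C Proof of Theorem 2

Fix a round and let $W=\sum_{t<\tau}[\![\hat\nabla f_n(\theta_n^t)]\!]^2$. By Cauchy–Schwarz,

$$[\![\theta_n^t-\bar\theta^t]\!]^2\le[\![\theta_n^t-\theta^k]\!]^2\le\alpha^2tW\qquad(0\le t\le\tau).\tag{7}$$

**Local steps.** Put $b_n^t=\nabla f(\bar\theta^t)+\nabla f_n(\theta_n^t)-\nabla f_n(\bar\theta^t)$. These vectors have the same average over $n$ as the gradients $\nabla f_n(\theta_n^t)$. By (7), $[\![b_n^t-\nabla f(\bar\theta^t)]\!]^2\le L^2\alpha^2tW$. Smoothness and the identity $-2\langle a,b\rangle=\|a-b\|^2-\|a\|^2-\|b\|^2$ give

$$\begin{aligned}2\mathbb E[f(\bar\theta^{t+1})-f(\bar\theta^t)]&\le-\frac{2\alpha}N\sum_n\mathbb E\langle\nabla f(\bar\theta^t),b_n^t\rangle+L\alpha^2[\![\hat\nabla f_n(\theta_n^t)]\!]^2\\&\le-\alpha[\![\nabla f(\bar\theta^t)]\!]^2-\alpha[\![b_n^t]\!]^2+L^2\alpha^3tW+L\alpha^2[\![\hat\nabla f_n(\theta_n^t)]\!]^2.\end{aligned}$$

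**Aggregation.** Smoothness, Lemma 1 and (7) give

$$2\mathbb E[f(\theta^{k+1})-f(\bar\theta^\tau)]\le2\mathbb E\langle\nabla f(\bar\theta^\tau),\bar\eta\rangle+L[\![\bar\eta]\!]^2+L[\![m]\!]^2\le\beta_k+Lv\alpha^2\tau W.$$

**Telescoping.** Adding these $\tau+1$ inequalities, we obtain

$$2\mathbb E[f(\theta^{k+1})-f(\theta^k)]\le-\alpha\sum_{t<\tau}[\![\nabla f(\bar\theta^t)]\!]^2+\alpha\Big(\varepsilon W-\sum_{t<\tau}[\![b_n^t]\!]^2\Big)+\beta_k.\tag{8}$$

By Assumption 3 and (1) with $\delta=\varepsilon$,

$$[\![\hat\nabla f_n(\theta_n^t)]\!]^2\le\sigma^2+\big(\zeta+[\![b_n^t]\!]\big)^2\le\sigma^2+\frac{\zeta^2}{1-\varepsilon}+\frac{[\![b_n^t]\!]^2}\varepsilon.$$

The expression in large parentheses in (8) is thus at most $\varepsilon\tau\big(\sigma^2+\zeta^2/(1-\varepsilon)\big)$. Summing over $k$, using $f(\theta^K)\ge f^*$ and dividing by $\alpha T$ proves (4). ∎

### D Proof of Corollary 1

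**Part 1.** The last term of (3) is at most $M/p_k$, and $32w\sigma^2/\mu^2=A_3$. This gives (A) for $k_0\ge k_1$ with the stated $g^k$. It also shows that $C=\sup_{k\ge0}p_kr_k^2$ is finite, because only finitely many rounds precede $k_1$. For arbitrary $k_0$, any positive constant $g^k$ with $A_4(g^k)^2\ge\tau^2C$ then gives (A).

**Part 2.** Condition (5) implies $T\ge F_2^2$, which means $L\alpha(1+c\tau)\le1$. In particular $L\alpha\tau\le1$, so (2) gives

$$\varepsilon\le L\alpha\Big(1+v\tau+\frac{\tau-1}2\Big)\le cL\alpha\tau<1.$$

Apply (4) with $\zeta=0$. Then $\varepsilon\sigma^2\le H_2\tau/\sqrt T$, and $\sum_k\beta_k\le H_3$ when $g^k=2G_k$. The remaining term of (B) is nonnegative. ∎
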